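# Stability of Shared Dynamics in Federated Vector Autoregression with Personalization Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the personalized federated vector autoregression of Fan, Zhang, Li and Wang (2026), the shared transition matrix is identified when each coefficient is personalized by fewer than half of the clients. We ask whether this matrix is stable when every client is stable. It need not be, even when the personalization frequency tends to zero and all clients are nearly white noise. We determine its largest possible spectral radius, with matching bounds in the frequency cap, the clientwise sparsity, the dimension and the covariance heterogeneity. For \(N\) clients with identity covariance, persistence \(\alpha\), sparsity \(s\) and frequency cap \(m\), the dimension-free stability threshold is \(ms/N=\{4+o(1)\}(1-\alpha)^2\) as \(\alpha\to1\). Under covariance heterogeneity, sparsity ceases to protect stability near a unit root. We also prove an explicit bound attained only by symmetric block designs. Finally, a convex feasibility problem characterizes, up to a universal constant, all matrices that stable clients can share. The results give stability certificates and horizon-dependent thresholds for forecasting with the shared model.

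*Keywords*: Federated learning, heterogeneity, high-dimensional time series, personalization, stability.

## 1 Introduction

Suppose that \(N\) clients observe the same \(p\) variables, and that client \(i\) follows a first-order vector autoregression with transition matrix \(A_i=G+S_i\). Fan et al. (2026) assume that each \(S_i\) is sparse and that each coordinate is personalized by at most \(m\) clients. When \(m<N/2\), the shared matrix \(G\) is the entrywise majority value of \(A_1,\ldots,A_N\). They estimate it at the pooled rate and interpret its low-rank part as pervasive common dependence. It is also the natural model for a new client with no history.

Their stationarity assumption concerns the matrices \(A_i\). The matrix \(G\) need not belong to any client, because a different majority may supply each entry. Two questions follow. The first concerns *inheritance*: is \(G\) stable when all clients are? The second concerns *realizability*: which matrices can be the shared component of stable clients?

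A small example shows the difficulty. Let \(N=p=3\), let \(J\) be the all-ones matrix, and let \(P\) be the cyclic shift. Set
\[
A_i=\alpha\left(\tfrac23J-P^i\right),\qquad i=1,2,3,\qquad 0<\alpha<1. \tag{1}
\]
Each \(A_i/\alpha\) is orthogonal. With innovation covariance \((1-\alpha^2)I\), all clients have stationary covariance \(I\). At every client, the sum of the three variables is an AR(1) process with coefficient \(\alpha\). Yet the majority matrix is \(G=(2\alpha/3)J\), which gives that sum the coefficient \(2\alpha\). It is explosive when \(\alpha>1/2\).

We determine how large this distortion can be. Let \(\alpha\) bound each client's lag-one canonical correlations, let \(s\) bound the clientwise sparsity, and let \(\delta\) measure the relative differences between the stationary covariances. Write
\[
f=\frac mN,\qquad K=\min\{fp,\sqrt{fs}\}. \tag{2}
\]
Under the conditions of Theorem 1,
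\[
\sup\frac{\rho(G)}{\alpha}-1\;\asymp\;
\underbrace{\min\{K,\sqrt K\}}_{\text{majority aggregation}}
+\underbrace{\delta\min\{\delta,\sqrt{fp}\}}_{\text{covariance heterogeneity}},
\]
with no logarithmic loss. Identification requires only \(f<1/2\). Guaranteed stability requires \(f\) to decrease with the sparsity or the dimension.

The paper makes three contributions.

1. **Stability thresholds.** We prove the two-sided bound above. Below the resulting threshold, the average client covariance is a Lyapunov matrix for \(G\). Above it, there are explosive examples with low-rank-plus-sparse shared matrices.

2. **Sharp constants.** We find the exact constant in the near-unit-root threshold and the exact limiting cost of covariance heterogeneity. For identity covariances, we prove \(\rho(G)\le\alpha\{1+\sqrt{(p-1)m/(N-m)}\}\) and show that equality is governed by symmetric designs.

3. **Characterization of shared matrices.** For every \(G\), a convex feasibility problem determines the smallest client persistence compatible with \(G\), up to a universal factor. Neither support constraint is relaxed.

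### 1.1 Related work

**Shared structure under sparse personalization.** The model and its majority threshold are due to Fan et al. (2026). Related frequency conditions appear in the regression analyses of Pal et al. (2024) and Huang et al. (2025). These works study identification and estimation error. The Cauchy–Schwarz argument of Fan et al. (2026) bounds the Frobenius distance between \(G\) and the client mean. For contractions, it gives the order \(\sqrt{f\min(s,p)}\), which can be much larger than \(\min(K,\sqrt K)\). To our knowledge, the stability of the majority-identified matrix has not been studied.

**Entrywise aggregation.** Coordinatewise majorities can violate a constraint that every voter satisfies; this is a central observation in judgment aggregation (List and Pettit, 2002). A random client's transition matrix is a probabilistic matrix for \(G\) in the sense of Alman and Williams (2017), who study rank. The square-root growth in our bound is related to Davidson and Donsig (2007), who bound Schur multipliers on a single pattern by the square root of its density. Stability also requires the behavior of the inflation factor near one, for many patterns subject to a joint cap.

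**Tools and constructions.** The sufficiency part of our characterization combines the discrepancy theorem of Kyng, Luh and Song (2020), which strengthens Marcus, Spielman and Srivastava (2015), with the binary rounding of Lovász, Spencer and Vesztergombi (1986). Lust-Piquard (1997) gave an earlier dimension-free construction of bounded operators from row and column norms. Two-valued orthogonal matrices built from designs are known (Balonin and Seberry, 2015), and our proof of their extremality resembles the graph-energy argument of Koolen and Moulton (2003). Our heterogeneous construction adapts the two-reflection rotation of Grover (1996).

Table 1 compares the frequency requirements.

**Table 1.** Largest personalization frequency guaranteeing each property. Here \(\Delta=1/\alpha-1\le1\), and the last three rows hold up to constants.

| Property of \(G\) | Frequency \(m/N\) | Source |
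|---|---|---|
| Identified | \(1/2\) | Fan et al. (2026) |
| Bounded \(h\)-step forecast risk (identity covariance, any sparsity) | \(p^{-1+1/h}\) | Corollary 3 |
| Stable, when \(\delta^2\ll\Delta\) | \(\max\{\Delta/p,\ \Delta^2/s\}\) | Corollary 1 |
| Stable, when \(\delta^2\gg\Delta\) | \(\Delta^2/(\delta^2p)\) | Corollary 1 |

### 1.2 Notation and outline

We write \(\|\cdot\|\) for the Euclidean and operator norms, \(\|\cdot\|_{\mathrm F}\) for the Frobenius norm, \(\rho(\cdot)\) for the spectral radius, and \(\circ\) for the entrywise product. For \(\Gamma\succ0\), put \(\|X\|_\Gamma=\|\Gamma^{-1/2}X\Gamma^{1/2}\|\), so that \(\rho(X)\le\|X\|_\Gamma\). A bar or \(\operatorname{avg}_i\) denotes an average over clients. A *line* of a matrix is a row or a column. The constants \(c,C>0\) are universal unless subscripted.

Section 2 gives the model and two stability certificates. Section 3 states the main results, and Section 4 applies them to estimation and forecasting. Appendix A proves the results, using the lemmas in Appendix B.

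## 2 Model and Stability Certificates

### 2.1 The model and the inflation factor

Client \(i\) follows the stationary process
\[
y_{i,t}=A_iy_{i,t-1}+\epsilon_{i,t},\qquad A_i=G+S_i,
\]
with innovation covariance \(\Sigma_i\succ0\) and stationary covariance \(\Gamma_i=A_i\Gamma_iA_i^\top+\Sigma_i\).

**Assumption 1 (Personalization diversity).** Each \(S_i\) has at most \(s\ge1\) nonzero entries. Each coordinate is nonzero in at most \(m\) of the matrices \(S_i\), where \(1\le m<N/2\).

**Assumption 2 (Bounded persistence).** For some \(\alpha\in(0,1)\), every client satisfies \(\|A_i\|_{\Gamma_i}\le\alpha\).

The quantity \(\|A_i\|_{\Gamma_i}\) is the largest canonical correlation between \(y_{i,t}\) and \(y_{i,t-1}\) (Box and Tiao, 1977). Assumption 2 is equivalent to \(\Sigma_i\succeq(1-\alpha^2)\Gamma_i\), so every finite collection of stable clients satisfies it for some \(\alpha<1\). Conversely, any pair \((A_i,\Gamma_i)\) satisfying the inequality defines a stable process, with \(\Sigma_i=\Gamma_i-A_i\Gamma_iA_i^\top\).

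**Assumption 3 (Covariance heterogeneity).** After a common rescaling, there is a matrix \(\Gamma_0\) such that
\[
I\preceq\Gamma_0\preceq\kappa I,\qquad \Gamma_0\preceq\Gamma_i\preceq(1+\delta)\Gamma_0\quad\text{for all }i.
\]

When \(\delta=0\), the directional covariance discrepancies of Fan et al. (2026) vanish.

**Definition 1 (Inflation factor).** Let \(\Phi=\Phi(N,m,s,p,\kappa,\delta)\) be the supremum of \(\rho(G)/\alpha\) under Assumptions 1–3. Let \(\Phi_\infty=\sup_p\Phi\).

By scaling, \(\Phi\) does not depend on \(\alpha\), and \(\Phi\ge1\). Every admissible shared matrix is stable if \(\alpha\Phi<1\). Some admissible shared matrix is explosive if \(\alpha\Phi>1\).

### 2.2 Certificates from the personalized supports

Define the *frequency matrix* \(\Pi=(\pi_{jk})\) by
\[
\pi_{jk}=\operatorname{avg}_i\mathbf 1\{(S_i)_{jk}\ne0\}.
\]
Let \(\theta\) be the largest fraction of clients that personalize the same row. Since \(\|\Pi\|_{\mathrm F}^2\le f\sum_{j,k}\pi_{jk}\le f\min(fp^2,s)\),
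\[
\|\Pi\|\le K,\qquad \theta\le fp. \tag{3}
\]
Put \(\bar\kappa=\kappa(1+\delta)\), and define the Kantorovich factor
\[
\chi(\delta)=\frac{2+\delta}{2\sqrt{1+\delta}}\le1+\frac{\delta^2}{8}.
\]

**Proposition 1 (Stability certificates).** Under Assumptions 1–3, \(\nu=\|G\|_{\bar\Gamma}\) satisfies
\[
\nu\le\alpha\left[\chi(\delta)+\bar\kappa\min\left\{2\|\Pi\|,\sqrt{2\|\Pi\|}\right\}\right] \tag{4}
\]
and
\[
(\nu^2-\alpha^2)(1-\theta)\le\bar\kappa\nu^2\left(4\delta\sqrt\theta+\theta\right). \tag{5}
\]

Identification depends on the largest entry of \(\Pi\), whereas (4) depends on its operator norm. Inequality (5) shows that a small cap on the fraction of clients personalizing each *equation* guarantees stability, whatever the dimension and sparsity.

## 3 Theoretical Analysis

### 3.1 The largest shared root

The two certificates together have the correct worst-case order.

**Theorem 1 (Order of the inflation factor).** Suppose \(s\ge2\), \(0\le\delta\le1\) and \(mp^2\ge100N\). Define
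\[
\Psi=\min\{K,\sqrt K\}+\delta\min\{\delta,\sqrt{fp}\}.
\]
Then
\[
c\,\Psi\le\Phi-1\le20\kappa\,\Psi.
\]
The upper bound also holds for \(\|G\|_{\bar\Gamma}/\alpha-1\). The lower bound holds with \(\Gamma_0=I\), and with \(G\) equal to a matrix of rank at most two plus a matrix with at most one nonzero entry per line.

The condition on \(mp^2\) is necessary up to its constant. If \(mp^2<N\), some client has \(S_i=0\), and hence \(\Phi=1\).

**Corollary 1 (Stability threshold).** Under the conditions of Theorem 1, let \(\alpha\ge1/2\) and \(\Delta=1/\alpha-1\). For a sufficiently large \(C\), define
\[
f_*=\begin{cases}
\max\{\Delta/p,\ \Delta^2/s\},&\delta^2\le\Delta/(80\kappa),\\[2pt]
\Delta^2/(\delta^2p),&\delta^2\ge C\Delta.
\end{cases}
\]
In either case, every admissible \(G\) is stable if \(m/N\le c_\kappa f_*\). Some admissible \(G\) is explosive if \(m/N\ge Cf_*\).

For nearly equal covariances, sparsity can therefore replace the dimension in the threshold. Once \(\delta\) is well above \(\sqrt\Delta\), two personalized entries per client are as harmful as any larger number.

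**Remark 1 (Approximate diversity).** Suppose \(\Gamma_i=I\) and, in addition, \(\sum_i|(S_i)_{jk}|^q\le m_q\) at every coordinate, where \(0<q\le1\). All departures have magnitude at most \(2\). The entries of \(\bar S\) are therefore at most \(2m_q/N\) in magnitude, and their absolute values sum to at most \(2s\). Bounding \(\|\bar S\|\) by \(\|\bar S\|_{\mathrm F}\) gives
\[
\|G\|\le\alpha+2\min\left\{m_qp/N,\sqrt{m_qs/N}\right\}.
\]

### 3.2 Sharp constants

A *symmetric \((p,d)\)-design* is a \(p\times p\) zero–one matrix with \(d\) ones in each line, such that any two distinct rows share the same number of ones. That number is \(\ell=d(d-1)/(p-1)\). We allow \(d=1\).

**Theorem 2 (Sharp constants).**

(i) **Fixed dimension.** Suppose Assumptions 1 and 2 hold with \(\Gamma_i=I\) and \(p\ge2\). Then
\[
\rho(G)\le\|G\|\le\alpha\left\{1+\sqrt{\frac{(p-1)m}{N-m}}\right\}. \tag{6}
\]
Equality in the second inequality forces the support of every \(S_i\) to be a symmetric \((p,mp/N)\)-design. Conversely, every symmetric \((p,d)\)-design with \(d<p/2\) yields equality throughout (6), with \(N=p\), \(m=d\) and \(s=pd\).

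(ii) **Near a unit root.** If \(\kappa=1\) and \(\delta=0\), then, uniformly as \(ms/N\to0\),
\[
\Phi_\infty=1+\frac12\sqrt{\frac{ms}{N}}+O\left\{\left(\frac{ms}{N}\right)^{3/4}\right\}.
\]

(iii) **Covariance heterogeneity.** If \(s\ge2\) and \(0\le\delta\le1\), then
\[
\chi(\delta)\le\Phi_\infty\le\chi(\delta)+4\kappa\sqrt{ms/N}.
\]

Part (ii) is the stability counterpart of the majority threshold. Let \(\alpha\to1\) with \(ms/N\sim\gamma(1-\alpha)^2\). If \(\gamma<4\), all shared matrices are eventually stable, in every dimension. If \(\gamma>4\), explosive ones exist. By part (iii), no frequency cap guarantees stability in all dimensions when \(\alpha\chi(\delta)>1\).

Example (1) is the case \((p,d)=(3,1)\) of part (i). A projective plane of order \(q\) has \(p=q^2+q+1\) and \(d=q+1\), and gives the inflation \(1+(q+1)/\sqrt q\). For \(q=31\), each coefficient is common to more than \(96\%\) of the 993 clients. Nevertheless, client persistence \(0.15\) already makes \(G\) explosive.

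### 3.3 Characterization of shared matrices

For \(G\in\mathbb R^{p\times p}\), define
\[
\alpha_*(G)=\inf\left\{\max_i\|G+S_i\|:\ (S_i)_{i=1}^N\text{ satisfies Assumption 1}\right\}.
\]
Thus \(G\) is the shared matrix of stable clients with identity covariance exactly when \(\alpha_*(G)<1\). Under Assumptions 1–3, necessarily \(\alpha_*(G)\le\alpha\sqrt{\bar\kappa}\).

Let \(\beta_*(G)\) be the infimum of all \(\beta>0\) for which there are a matrix \(R\) and numbers \(\pi_e\), indexed by coordinates \(e=(j,k)\), satisfying
\[
\begin{gathered}
0\le\pi_e\le f,\qquad \sum_e\pi_e\le s,\qquad \|G-R\|\le\beta,\\
|R_e|\le\beta\pi_e,\qquad \sum_{e\in\mathcal L}\frac{R_e^2}{\pi_e}\le\beta^2\quad\text{for every line }\mathcal L.
\end{gathered}\tag{7}
\]
Here \(0/0=0\). For fixed \(\beta\), these constraints are convex in \((R,\pi)\) and have a semidefinite representation.

**Theorem 3 (Realizability).** For all \(N,m,s,p\) as in Assumption 1 and every \(G\),
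\[
\tfrac12\beta_*(G)\le\alpha_*(G)\le C\beta_*(G).
\]

Up to constants, a shared matrix is therefore a contraction plus a matrix with small entries and small weighted line norms. The second term can have large operator norm. Incoherent low-rank matrices are of this kind.

## 4 Consequences for Estimation and Forecasting

A rank-\(r\) matrix is \(\mu\)-incoherent if the rows of both of its singular-vector matrices have squared norms at most \(\mu r/p\).

**Corollary 2 (Shared factors among nearly unpredictable clients).** Let \(B\) have rank \(r\) and be \(\mu\)-incoherent. Suppose \(fp\ge\mu r\) and \(s\ge fp^2\). Then there are departures satisfying Assumption 1 such that
\[
\max_i\|B+S_i\|\le C\|B\|\sqrt{\frac{\mu rN}{mp}}.
\]

For example, take \(B=J/p\) and \(m/N\asymp p^{-1/2}\). The shared matrix has a unit root, while every client has identity covariance and persistence \(O(p^{-1/4})\). With Gaussian innovations and large \(p\), this model meets the stationarity, diversity, incoherence and compatibility assumptions of Fan et al. (2026). A persistent shared factor thus need not indicate that any client is persistent.

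This is a property of the estimand. If \(\rho(G)>1\), every consistent estimator is explosive with probability tending to one. In the other direction, any estimator satisfies
\[
\rho(\widehat G)\le\|G\|_{\bar\Gamma}+\sqrt{\bar\kappa}\,\|\widehat G-G\|_{\mathrm F}.
\]
Proposition 1 therefore turns the Frobenius error bounds of Fan et al. (2026) into stability guarantees for the fitted model.

For forecasting with the shared matrix, define
\[
\mathcal R_h=p^{-1}\operatorname{avg}_i\mathbb E\|y_{i,t+h}-G^hy_{i,t}\|^2.
\]

**Corollary 3 (Forecast horizon).** Let \(\Gamma_i=I\) and \(s=p^2\). For each integer \(h\ge1\), the supremum under Assumptions 1 and 2 satisfies
\[
\sup\mathcal R_h\asymp_h1+\alpha^{2h}(m/N)^h\,p^{h-1}.
\]

The one-step risk is bounded throughout the identified region. For fixed \(\alpha\), the worst-case two-step risk diverges when \(m/N\gg p^{-1/2}\). Bounded one-step error therefore gives no guarantee for iterated forecasts.

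## 5 Conclusion and Discussion

A frequency cap identifies the shared transition under much weaker conditions than it guarantees stability. We have determined the stability threshold, found sharp constants in three settings, and characterized the possible shared matrices. When the shared model is to be iterated, Proposition 1 suggests examining \(\|\Pi\|\) or capping personalization by equation.

The lower bounds are worst-case statements and make no claim about a particular data set. We have not optimized the dependence on \(\kappa\) or the constant in Theorem 3, whose proof establishes existence without an efficient construction. The exact inflation factor for general parameters and the extension to higher lag orders remain open.

---

# Supplementary Material

## A Proofs of Main Results

### A.1 Setup

The inequalities in Assumptions 2 and 3 concern only the matrices \(A_i\) and \(\Gamma_i\). By homogeneity, we normalize \(\alpha=1\) until Section A.6. Multiplying a construction by \(\alpha<1\) recovers stationary clients. A construction in a smaller dimension can be padded with zero transitions and unit variances.

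Put \(n=\lceil N/m\rceil\le3/(2f)\). For a lower bound, it suffices to construct \(n\) departures with disjoint supports, since each can be assigned to at most \(m\) clients.

### A.2 Proof of Proposition 1

**Step 1: The client mean.** For \(1\le x\le1+\delta\),
\[
\frac1x\le\frac{2+\delta-x}{1+\delta}\le\frac{\chi(\delta)^2}{x}.
\]
Apply the first inequality to each \(\Gamma_0^{-1/2}\Gamma_i\Gamma_0^{-1/2}\), average, and apply the second inequality to the average. This gives the matrix Kantorovich inequality
\[
\operatorname{avg}_i\Gamma_i^{-1}\preceq\chi(\delta)^2\bar\Gamma^{-1}.
\]
For all vectors \(u,v\), Assumption 2 and Cauchy–Schwarz yield
\[
u^\top\bar Av\le\operatorname{avg}_i(u^\top\Gamma_iu)^{1/2}(v^\top\Gamma_i^{-1}v)^{1/2}
\le\chi(\delta)(u^\top\bar\Gamma u)^{1/2}(v^\top\bar\Gamma^{-1}v)^{1/2}.
\]
Hence \(\|\bar A\|_{\bar\Gamma}\le\chi(\delta)\). Also \(\|A_i\|\le\sqrt{\bar\kappa}\) and \(\|G-\bar A\|_{\bar\Gamma}\le\sqrt{\bar\kappa}\|G-\bar A\|\). Lemma B.1, applied to \(A_i/\sqrt{\bar\kappa}\), proves (4).

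**Step 2: Unpersonalized equations.** Inequality (5) is trivial if \(\nu\le1\), so assume \(\nu>1\). Put \(Q_i=\nu^2\Gamma_i-G\Gamma_iG^\top\). By the definition of \(\nu\), the matrix \(\bar Q\) is positive semidefinite and has a unit null vector \(w\).

Let \(w_i\) be the restriction of \(w\) to the rows personalized by client \(i\), and put \(z_i=w-w_i\). Then \(\operatorname{avg}_i\|w_i\|^2\le\theta\) and \(z_i^\top G=z_i^\top A_i\). Consequently,
\[
\operatorname{avg}_i z_i^\top Q_iz_i\ge(\nu^2-1)\operatorname{avg}_iz_i^\top\Gamma_iz_i\ge(\nu^2-1)(1-\theta).
\]
On the other hand, \(\bar Qw=0\) gives
\[
\operatorname{avg}_i z_i^\top Q_iz_i=\operatorname{avg}_i\left\{-2w_i^\top(Q_i-\bar Q)w+w_i^\top Q_iw_i\right\}.
\]
We have \(\pm(\Gamma_i-\bar\Gamma)\preceq\delta\bar\Gamma\) and \(G\bar\Gamma G^\top\preceq\nu^2\bar\Gamma\). Therefore \(\|Q_i-\bar Q\|\le2\delta\nu^2\bar\kappa\). Since \(Q_i\preceq\nu^2\bar\kappa I\), the last average is at most \(\bar\kappa\nu^2(4\delta\sqrt\theta+\theta)\). ∎

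### A.3 Proof of Theorem 3

**Step 1: Necessity.** Suppose \(\max_i\|A_i\|\le1\). By Lemma B.1, the matrix \(R=G-\bar A\) and the actual frequencies satisfy (7) with \(\beta=2\). Scaling gives \(\beta_*\le2\alpha_*\).

**Step 2: Dyadic frequencies.** Conversely, suppose (7) holds, and scale so that \(\beta=1\). Choose an integer \(H\) with \(2N\le2^H<4N\). Choose dyadic rationals
\[
x_e\in\left[N\pi_e2^{-H-1},\,N\pi_e2^{-H}\right].
\]
Then \(\pi_e/8\le x_e\le m2^{-H}\) and \(\sum_ex_e\le s/2\). Put \(a_e=R_e/(8x_e)\), with \(a_e=0\) when \(x_e=0\). Thus \(|a_e|\le1\) and \(R=8a\circ x\). For \(z\in[0,1]^{p\times p}\), define
\[
v(z)^2=\max_{\mathcal L}\sum_{e\in\mathcal L}a_e^2z_e.
\]
By (7), \(v(x)\le1\).

**Step 3: Removing one binary digit.** Suppose the entries of \(z\in[0,1]^{p\times p}\) are multiples of \(2^{-l}\), where \(l\ge1\). Let \(a'\) be the restriction of \(a\) to the coordinates at which \(z\) is an odd multiple. There \(z_e\ge2^{-l}\), so every line of \(a'\) has norm at most \(2^{l/2}v(z)\).

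Apply Lemma B.2 to \(a'\), obtaining signs \(\xi_e\). Set \(z_e^\pm=z_e\pm2^{-l}\xi_e\) at the odd coordinates, and leave the other coordinates unchanged. The two children \(z^\pm\) have entries in \([0,1]\cap2^{-l+1}\mathbb Z\), and their average is \(z\). Moreover,
\[
\|a\circ(z^\pm-z)\|\le16\cdot2^{-l/2}v(z),\qquad
v(z^\pm)^2\le v(z)^2+16\cdot2^{-l/2}v(z).
\]
The second inequality implies \(v(z^\pm)\le v(z)+8\cdot2^{-l/2}\). Since \(\sum_{l\ge1}2^{-l/2}<2.42\), every descendant \(z\) of \(x\) satisfies
\[
v(z)\le21,\qquad\|a\circ(z-x)\|\le820. \tag{8}
\]

**Step 4: Constructing the clients.** Remove the digits with \(l>H\), each time keeping a child whose entry sum is no larger than its parent's. This gives a matrix \(x'\) with entries in \(2^{-H}\mathbb Z\) and \(\sum_ex'_e\le s/2\). Also \(x'_e\le m2^{-H}\), because this bound belongs to every grid used.

For the remaining \(H\) digits, keep both children. We obtain \(2^H\) zero–one matrices with average \(x'\). Each coordinate equals one in at most \(m\) of them. By Markov's inequality, at least \(2^{H-1}\ge N\) of them have at most \(s\) ones.

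Select \(N\) such matrices \(X_1,\ldots,X_N\), and set \(S_i=-8a\circ X_i\). Assumption 1 holds, and (8) gives
\[
\|G+S_i\|\le\|G-R\|+8\|a\circ(x-X_i)\|\le C.\qquad∎
\]

### A.4 Proof of Theorem 1

**Step 1: Upper bound.** We have \(\bar\kappa\le2\kappa\). Suppose first that \(\sqrt{fp}\le\delta/(40\kappa)\). Then (3) and (5) give
\[
1-\nu^{-2}\le20\kappa\delta\sqrt{fp}\le1/2.
\]
Since \((1-x)^{-1/2}\le1+x\) on \([0,1/2]\), we obtain \(\nu-1\le20\kappa\Psi\).

Otherwise, \(\delta^2/8\le5\kappa\delta\min\{\delta,\sqrt{fp}\}\). Then (3) and (4) give \(\nu-1\le5\kappa\Psi\).

**Step 2: Lower bound with equal covariances.** The hypothesis gives \(p^2\ge64n\) and \(p\ge15\). Put
\[
L=\left\lceil\max\{\sqrt{n/s},\,2n/p\}\right\rceil,\qquad g=\lceil n/L^2\rceil.
\]
Then \(g\le s\) and \(gL^2\ge n\). Also \(L\le1+p/8\), so \(gL\le n/L+L\le p\). Since \(L\le1+3/K\), Lemma B.3 yields
\[
\Phi-1\ge\frac{K}{2(K+3)}. \tag{9}
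\]

For \(K\ge2\), put \(q=\min\{p,\lfloor\sqrt{s/f}\rfloor\}\). Then \(fq^2\le s\) and \(fq\ge K/2\ge1\). On a principal \(q\times q\) block, take \(G=R=J/q\) and \(\pi_e=f\). These satisfy (7) with \(\beta=(fq)^{-1/2}\). Since \(\rho(G)=1\), Theorem 3 gives \(\Phi\ge c\sqrt K\). Using this for large \(K\) and (9) otherwise,
\[
\Phi-1\ge c\min\{K,\sqrt K\}. \tag{10}
\]

**Step 3: A heterogeneous construction.** If \(\delta^2<3200/p\), then (10) completes the proof, because \(\min\{K,\sqrt K\}\ge1/p\). Assume therefore that \(\delta^2\ge3200/p\). Set
\[
p'=\lfloor p/2\rfloor,\qquad q=\left\lceil\max\{400/\delta^2,\,8n/p\}\right\rceil,\qquad\eta=q^{-1/2}.
\]
Then \(q\le p/8+1\le p/4\), so \(q(p'-q)\ge qp/8\ge n\). Moreover,
\[
\min\{\delta,\sqrt{fp}\}/30\le\eta\le\delta/20.
\]
Define
\[
b=\sqrt{1-\eta^2},\qquad a=\frac1{2b+\eta\delta/\sqrt2},\qquad\omega=\frac{a\eta}{\sqrt2},\qquad\zeta=\frac{\omega\delta}{6}.
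\]
These choices give \(ab=1/2-3\zeta\) and \(0.49\le a\le0.5\). Hence \(\eta/3\le\omega\le\delta/56\), and in particular \(\zeta\ge9\omega^2\).

Let \(u\in\mathbb R^{p'}\) equal \(\eta\) on its first \(q\) coordinates and zero elsewhere. For \(j\le q<k\le p'\), put
\[
B=2uu^\top-I,\qquad D_0=\left(\tfrac32+\zeta\right)uu^\top-\tfrac12I,\qquad
D_{jk}=D_0-a(e_je_k^\top+e_ke_j^\top),
\]
and
\[
G=\begin{pmatrix}0&B\\D_0&0\end{pmatrix},\qquad
A^{(jk)}=\begin{pmatrix}0&B\\D_{jk}&0\end{pmatrix}.
\]
The departures have two entries each, and their supports are disjoint. There are at least \(n\) of them. Since \(BD_0u=(1+\zeta)u\),
\[
\rho(G)\ge\sqrt{1+\zeta}\ge1+c\,\delta\min\{\delta,\sqrt{fp}\}. \tag{11}
\]

**Step 4: The client covariances.** Fix \((j,k)\) and put \(W=BD_{jk}\). Let \(w=(e_j-\eta u)/b\), so that \(u,w,e_k\) are orthonormal. Since \(Be_j=\eta u-bw\) and \(Be_k=-e_k\),
\[
W=\tfrac12I+\left(\tfrac12+\zeta\right)uu^\top+ab(we_k^\top+e_kw^\top)+a\eta(e_ku^\top-ue_k^\top).
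\]
In the orthonormal basis \(u\), \((w+e_k)/\sqrt2\), \((w-e_k)/\sqrt2\) of their span, \(W\) acts as
\[
\begin{pmatrix}1+\zeta&-\omega&\omega\\ \omega&1-3\zeta&0\\ -\omega&0&3\zeta\end{pmatrix}.
\]
It acts as \(I/2\) on the orthogonal complement.

With \(\tau=\delta/3\), the leading \(2\times2\) block is \((1-\zeta)I+\omega M_\tau\), in the notation of Lemma B.4. Let \(P\) equal \(P_\tau\) on the first two basis vectors and the identity on their complement. Partition \(P^{1/2}WP^{-1/2}\) accordingly. By Lemma B.4, the norms of its four blocks are bounded by the entries of
\[
\begin{pmatrix}1-\zeta+\omega^2&2\omega\\2\omega&1/2\end{pmatrix}.
\]
This matrix has norm at most one, because \((\zeta-\omega^2)/2\ge4\omega^2\). Hence \(W^\top PW\preceq P\).

Put \(\widetilde P=\operatorname{diag}(P,BPB)\). Then
\[
A^{(jk)\top}\widetilde PA^{(jk)}=\operatorname{diag}(W^\top PW,BPB)\preceq\widetilde P.
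\]
Thus \(\Gamma=(1+\tau)\widetilde P^{-1}\) satisfies \(\|A^{(jk)}\|_\Gamma\le1\). Since \(B\) is orthogonal and \(\delta\le1\),
\[
I\preceq\Gamma\preceq\frac{1+\tau}{1-\tau}I\preceq(1+\delta)I.
\]
The construction is therefore admissible. Combining (10) and (11) completes the proof. ∎

### A.5 Proof of Theorem 2

**Step 1: The inequality in (i).** Let \(u,v\) be unit singular vectors for \(\lambda=\|G\|\). Put \(b=u^\top\bar Av\in[-1,1]\) and \(\gamma=f/(1-f)<1\). With \(R\) and \(V\) as in Lemma B.1,
\[
(\lambda-b)^2\le\|R\|_{\mathrm F}^2\le\gamma\sum_{j,k}V_{jk}
=\gamma\left(\operatorname{avg}_i\|A_i\|_{\mathrm F}^2-\|\bar A\|_{\mathrm F}^2\right)\le\gamma(p-b^2). \tag{12}
\]
For \(p\ge2\), the function \(b+\sqrt{\gamma(p-b^2)}\) is strictly increasing on \([-1,1]\). This proves (6).

**Step 2: Equality in (i).** Equality requires \(b=1\) and equality throughout (12). Thus every \(A_i\) is orthogonal, with \(A_iv=u\) and \(A_i^\top u=v\). Also \(\bar A=uv^\top\), \(R=(\lambda-1)uv^\top\), and \(R_{jk}^2=\gamma V_{jk}\) at every coordinate.

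If \(u_j=0\), row \(j\) has zero mean and zero variance across clients, contradicting orthogonality. The same argument applies to \(v_k\). Hence \(R_{jk}\ne0\) everywhere. Equality in the Cauchy–Schwarz step of Lemma B.1 now forces \(\pi_{jk}=f\), with every nonzero departure equal to \(-R_{jk}/f\).

Let \(M\) be the support indicator of \(S_i\), and put \(a=(\lambda-1)/f\). We have shown that
\[
(A_i)_{jk}=u_jv_k(\lambda-aM_{jk}).
\]
The identity \(A_iv=u\) gives \(\sum_kM_{jk}v_k^2=f\). The unit norm of row \(j\) then gives
\[
u_j^2\{(1-f)\lambda^2+f(\lambda-a)^2\}=1.
\]
So \(u_j^2=1/p\), and similarly \(v_k^2=1/p\). All line sums of \(M\) therefore equal \(fp\). Since \((\lambda J-aM)/p\) is orthogonal, \(MM^\top\) is a linear combination of \(I\) and \(J\). Thus \(M\) is a symmetric design.

Conversely, let \(M_1,\ldots,M_p\) be the cyclic column shifts of a symmetric \((p,d)\)-design. Each coordinate is covered \(d\) times, and \(M_iM_i^\top=(d-\ell)I+\ell J\). Put
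\[
a=(d-\ell)^{-1/2},\qquad G=(1+ad)J/p,\qquad A_i=G-aM_i.
\]
Then \(A_i^\top\) fixes \(\mathbf 1\) and maps \(\mathbf 1^\perp\) isometrically to itself, so \(A_i\) is orthogonal. Finally, \(d-\ell=d(p-d)/(p-1)\) gives \(\rho(G)=1+\sqrt{d(p-1)/(p-d)}\).

**Step 3: Upper bound in (ii).** Put \(K_\infty=\sqrt{fs}\), and assume \(K_\infty\le1\). We may assume \(\lambda=\|G\|\ge1\), and Lemma B.1 gives \(\lambda\le3\). For \(x,z\ge0\), define
\[
\varphi(x,z)=x^2-(x-z)_+^2.
\]
As a function of \(z\), it is nondecreasing and concave, and it vanishes at zero. It is therefore subadditive, and \(\varphi(x,bz)\le b\varphi(x,z)\) for \(b\ge1\). Also \(\varphi(x,z)+\varphi(z,x)=2xz\).

Let \(\Omega_i\) be the support of \(S_i\), and put \(b_{jk}=1+|G_{jk}|\ge|(S_i)_{jk}|\). With \(u,v\) as in Step 1, the inequality \(\|\lambda u+S_iv\|\le1\) gives
\[
1-\lambda^{-2}\le\sum_j\left[u_j^2-\{u_j+(S_iv)_j/\lambda\}^2\right]
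\le\sum_{(j,k)\in\Omega_i}b_{jk}\,\varphi(|u_j|,|v_k|).
\]
Add the corresponding inequality for \(A_i^\top u\), divide by two, and average over clients. Then
\[
1-\lambda^{-2}\le\sum_{j,k}\pi_{jk}(1+|G_{jk}|)|u_jv_k|.
\]
By (3), \(\sum\pi_{jk}|u_jv_k|\le K_\infty\). Every line of \(G\) has norm at most \(\lambda\), so \(\sum G_{jk}^2|u_jv_k|\le\lambda^2\). Cauchy–Schwarz and \(f\le K_\infty^2\) now give
\[
1-\lambda^{-2}\le K_\infty+\lambda\sqrt{fK_\infty}\le K_\infty+3K_\infty^{3/2}.
\]
Hence \(\lambda\le1+K_\infty/2+O(K_\infty^{3/2})\).

**Step 4: Lower bound in (ii).** Apply Lemma B.3 with \(g=s\), \(L=\lceil\sqrt{n/s}\rceil\) and \(p=sL\). Since \(L\le1/K_\infty+2\),
\[
\Phi_\infty\ge1+\frac{K_\infty}{2+4K_\infty}\ge1+\frac{K_\infty}2-K_\infty^2.
\]

**Step 5: Proof of (iii).** The upper bound follows from (3) and (4). For the lower bound, put
\[
\tau=\frac{\delta}{2+\delta},\qquad b=\sqrt{1-\tau^2},\qquad\omega=\frac\tau b.
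\]
Then \(b+\omega\tau=\chi(\delta)\) and \(0\le b-\omega\tau\le1\). On the coordinates \(0,1,\ldots,n\), define
\[
G=\operatorname{diag}(b+\omega\tau,\ b-\omega\tau,\ \ldots,\ b-\omega\tau),\qquad
S_j=\omega(e_je_0^\top-e_0e_j^\top).
\]
The supports of \(S_1,\ldots,S_n\) are disjoint. On the coordinates \((0,j)\), the matrix \(G+S_j\) equals \(bI+\omega M_\tau\), which preserves the form \(P_\tau\) by Lemma B.4. Take \(\Gamma_j=(1+\tau)P_\tau^{-1}\) there and the identity elsewhere. Then \(\|G+S_j\|_{\Gamma_j}\le1\) and \(I\preceq\Gamma_j\preceq(1+\delta)I\), while \(\rho(G)=\chi(\delta)\). ∎

### A.6 Proofs of the corollaries

**Corollary 1.** By Theorem 1, stability holds when \(\Psi<\Delta/(20\kappa)\). An explosive example exists when \(\Psi>\Delta/c\). Write \(f=xf_*\).

In the first case, \(x\le1\) gives \(\Psi\le\sqrt x\,\Delta+\delta^2\), and \(x\ge1\) gives \(\Psi\ge x^{1/4}\Delta\). In the second case, \(x\le1\) gives \(\Psi\le(x+\sqrt x)\Delta\), and \(x\ge1\) gives \(\Psi\ge\min\{\delta^2,\sqrt x\,\Delta\}\). Taking \(x\) sufficiently small or large proves both claims. ∎

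**Corollary 2.** Incoherence gives \(|B_{jk}|\le\|B\|\mu r/p\), and every line of \(B\) has squared norm at most \(\|B\|^2\mu r/p\). Thus \(G=R=B\) and \(\pi_e=f\) satisfy (7) with \(\beta=\|B\|\sqrt{\mu r/(fp)}\). Apply Theorem 3. ∎

**Corollary 3.** The triangle inequality in \(L_2\) gives
\[
\left|\sqrt{\mathcal R_h}-\|G^h\|_{\mathrm F}/\sqrt p\right|\le1.
\]
By Lemma B.1, \(\|G-\bar A\|_{\mathrm F}\le\alpha\sqrt{2fp}\). Let \(\|\cdot\|_{(2h)}\) be the Schatten norm of order \(2h\). Hölder's inequality yields
\[
\|G^h\|_{\mathrm F}\le\|G\|_{(2h)}^h\le\alpha^h\left(p^{1/(2h)}+\sqrt{2fp}\right)^h,
\]
which proves the upper bound.

For the lower bound, \(A_i=G=0\) gives \(\mathcal R_h=1\). This suffices when \(fp<1\). When \(fp\ge1\), Corollary 2 makes \(G=c\alpha\sqrt{fp}\,J/p\) admissible. For this matrix, \(\|G^h\|_{\mathrm F}^2/p=c^{2h}\alpha^{2h}f^hp^{h-1}\). The larger of the two risks has the required order. ∎

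## B Auxiliary Deterministic Results

**Lemma B.1 (Majority and mean).** Suppose Assumption 1 holds and \(\|A_i\|\le1\). Put \(R=G-\bar A\) and \(V_{jk}=\operatorname{avg}_i(A_i-\bar A)_{jk}^2\). Then every line sum of \(V\) is at most one, and
\[
|R_{jk}|\le2\pi_{jk},\qquad R_{jk}^2\le\frac{\pi_{jk}}{1-\pi_{jk}}V_{jk},\qquad
\|R\|\le\min\left\{2\|\Pi\|,\sqrt{2\|\Pi\|}\right\}.
\]

*Proof.* Every line of \(A_i\) has norm at most one, which bounds the line sums of \(V\). Each entry of \(G\) is an entry of some \(A_i\), so \(|(S_i)_{jk}|\le2\). Since \(R=-\bar S\), we obtain \(|R_{jk}|\le2\pi_{jk}\), and hence \(\|R\|\le2\|\Pi\|\).

Cauchy–Schwarz gives
\[
R_{jk}^2\le\pi_{jk}\operatorname{avg}_i(S_i)_{jk}^2=\pi_{jk}(V_{jk}+R_{jk}^2),
\]
which is the second inequality. In particular, \(R_{jk}^2\le2\pi_{jk}V_{jk}\). For unit vectors \(u,v\), it follows that
\[
(u^\top Rv)^2\le2\Big(\sum_{j,k}\pi_{jk}|u_jv_k|\Big)\Big(\sum_{j,k}V_{jk}\frac{u_j^2+v_k^2}{2}\Big)\le2\|\Pi\|.\qquad∎
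\]

The next lemma uses Corollary 1.6 of Kyng, Luh and Song (2020). It states that, for any finite family of vectors \(z_e\), there are signs \(\xi_e\in\{\pm1\}\) with
\[
\Big\|\sum_e\xi_ez_ez_e^\top\Big\|\le4\Big\|\sum_e(z_ez_e^\top)^2\Big\|^{1/2}. \tag{13}
\]

**Lemma B.2 (Signing with balanced lines).** Suppose a matrix \(a\) has entries in \([-1,1]\) and line norms at most \(v\). Then there are signs \(\xi_e\) such that
\[
\|a\circ\xi\|\le16v,\qquad\Big|\sum_{e\in\mathcal L}\xi_ea_e^2\Big|\le16v\quad\text{for every line }\mathcal L.
\]

*Proof.* For \(e=(j,k)\), define
\[
z_e=\left(\sqrt{|a_e|}\,e_j,\ \operatorname{sign}(a_e)\sqrt{|a_e|}\,e_k,\ a_ee_j,\ a_ee_k\right)\in\mathbb R^{4p}.
\]
Let \(D_e\) be the diagonal projection onto these four coordinates. Since \(\|z_e\|^2\le4|a_e|\),
\[
\sum_e(z_ez_e^\top)^2\preceq16\sum_ea_e^2D_e\preceq16v^2I.
\]
By (13), some signed sum \(\sum_e\xi_ez_ez_e^\top\) has norm at most \(16v\). Its \((1,2)\) block is \(a\circ\xi\). The diagonals of its \((3,3)\) and \((4,4)\) blocks contain the signed row and column sums. ∎

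**Lemma B.3 (Matching departures).** Let \(g,L\) be positive integers with \(g\le s\), \(gL\le p\) and \(gL^2\ge n\). Then \(\Phi\ge\{1-1/(2L)\}^{-1}\), with \(\Gamma_i=I\) and \(G\) of rank one.

*Proof.* Work in dimension \(q=gL\). Put \(\lambda=\{1-1/(2L)\}^{-1}\), \(u=\mathbf 1/\sqrt q\) and \(G=\lambda uu^\top\). Split each of the \(q\) cyclic diagonals into \(L\) sets of \(g\) coordinates. This gives \(gL^2\ge n\) disjoint supports. Let each departure equal \(-1\) on its support.

After permuting rows and columns, each client matrix is \(\lambda uu^\top-D\), where \(D\) is a diagonal projection of rank \(g\). This matrix is \(\succeq-I\). It is also \(\preceq I\), because
\[
\lambda u^\top(I+D)^{-1}u=\lambda\{1-g/(2q)\}=1.
\]
Its norm is therefore at most one. ∎

**Lemma B.4 (Oblique rotations).** For \(0\le\tau<1\), put
\[
P_\tau=\begin{pmatrix}1&-\tau\\-\tau&1\end{pmatrix},\qquad
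M_\tau=\begin{pmatrix}\tau&-1\\1&-\tau\end{pmatrix}.
\]
The eigenvalues of \(P_\tau\) are \(1\pm\tau\). For all real \(b,\omega\),
\[
(bI+\omega M_\tau)^\top P_\tau(bI+\omega M_\tau)=\{b^2+\omega^2(1-\tau^2)\}P_\tau.
\]

*Proof.* Direct multiplication gives \(M_\tau^\top P_\tau=-P_\tau M_\tau\) and \(M_\tau^2=-(1-\tau^2)I\). The left side therefore equals \(P_\tau(b^2I-\omega^2M_\tau^2)\), which is the right side. ∎
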